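# A Log-Star Law for Sparsely Activated Networks on Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hash-routed sparse layer fixes its routing function before it sees the data, and it pays only for the experts that it stores. Baykal, Dikkala, Panigrahy, Rashtchian and Wang used such layers to approximate Lipschitz functions on unknown subspaces and manifolds, and they raised the question of how memory trades against sparsity. We determine this trade-off. Consider uniform error $\epsilon$ on a $k$-dimensional manifold of bounded distortion in $\mathbb R^d$, and put $m=\min\{d,\log(1/\epsilon)\}$. For fixed $k$ and $s$, the optimal number of stored experts, with $s$ experts active per input, is
$$\Theta\big(\epsilon^{-k}(\log^{(s-1)}m)^{k/2}\big),$$
where $\log^{(j)}$ is the $j$-fold logarithm. To match the memory that one active expert needs on a subspace, $(1+o(1))\log^*m$ active experts are necessary and sufficient. The upper bound uses constant experts. The lower bound allows arbitrary data-oblivious routers, arbitrary fixed activations, and real weights of unlimited precision.

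## 1 Introduction

Mixture of Experts layers make large networks affordable by consulting only a few experts on each input. The router that selects these experts can be learned, but it can also be a hash function drawn in advance [18]. A router of the second kind needs no training. It also knows nothing about where the data lies, and this may cost memory.

Baykal et al. [2] gave evidence that the cost is small. We rescale their inputs to have constant diameter and treat the intrinsic dimension $k$ as fixed. On an unknown subspace, one locality sensitive hash (LSH) table with $O(\epsilon^{-k})$ buckets approximates any 1-Lipschitz function to uniform error $\epsilon$ [2, Theorem 4.1]. Knowing the subspace would not improve this order. They state a bound of the same order for manifolds of bounded distortion [2, Theorem B.1]. That construction uses $O(k\log d)$ tables, and the bucket count in its proof has an additional factor $d^{O(k)}$.

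Their lower bound counts target functions, so it cannot distinguish a manifold from a subspace, or one active expert from many. This leaves open the trade-off between memory and sparsity on manifolds, which they set as a goal in [2, Section 2.2].

**Our Results.** We show that distortion has a cost, and that each additional active expert reduces it by one logarithm.

Theorem 4.1 constructs a layer with $s$ tables that stores $O(\epsilon^{-k}(\log^{(s-1)}m)^{k/2})$ constants. A coarse table serves most of the manifold, and finer tables store only the exceptions. In particular, $\log^*d+1$ Euclidean LSH tables achieve size $O(\epsilon^{-k})$, with no dependence on $d$.

Theorem 4.3, our main result, is a matching lower bound for every fixed $s$. It assumes nothing about the shape of the buckets or the time needed to compute them. The tables may be correlated, and distant regions may share experts. Each expert may be a linear model in a bounded number of arbitrary features. Thus the bound also covers the Data-Dependent Sparse Model ($\mathsf{DSM}$) of [2] whenever its mask and bottom layer are untrained.

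**Related Work.** Recent approximation results for mixtures of experts work on a known cube [9] or adapt the router to the manifold [21, 22]. Dasgupta and Tosh [6] compare two specific random sparse codes and show that only one of them adapts to intrinsic dimension. These works give no lower bound against all oblivious routers.

The closest results concern a single partition. Charikar et al. [3] introduced ball carving for Euclidean space and showed that its $\sqrt d$ overhead in cutting short segments is optimal. Our case $s=k=1$ reflects the same phenomenon. Consistent hashing [5] bounds the number of buckets that meet a small set. O'Donnell, Wu and Zhou [16] derived optimal LSH lower bounds from the log-convexity of collision probabilities, and we use their inequality. To our knowledge, the trade-off for sums of several tables was not known.

We borrow several other ideas. Sampling memory cells goes back to Katz and Trevisan [12] and was applied to near neighbor search by Panigrahy, Talwar and Wieder [17]. We combine it with the second moment calculation for spread set systems [15, Section 3.2]. Our treatment of random projections follows the multiscale method of Indyk and Naor [11]. Iterated logarithms also govern the round complexity of sparse set disjointness [19], where later rounds likewise spend more on fewer survivors.

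## 2 Preliminaries

A *$k$-manifold of distortion $\Lambda$* is a set $M=\psi([0,1]^k)\subset\mathbb R^d$, where
$$\Lambda^{-1}|\xi-\xi'|\le|\psi(\xi)-\psi(\xi')|\le\Lambda|\xi-\xi'|.$$
This is a global form of the assumption in [2] that the Jacobian has bounded condition number. Targets are 1-Lipschitz functions $f:M\to\mathbb R$.

Throughout, $d\ge k$, $0<\epsilon\le1/3$, and $m=\min\{d,\log(1/\epsilon)\}$. Logarithms are natural. For $x\ge1$, put $\log^{(0)}x=x$ and $\log^{(j+1)}x=\max\{1,\log(\log^{(j)}x)\}$. The least $j$ with $\log^{(j)}x=1$ is $\log^*x$.

### 2.1 Oblivious Sparse Layers

An *$(s,D)$-layer* consists of measurable maps $h_1,\dots,h_s$ from $\mathbb R^d$ to a countable set, and measurable feature maps $\phi_1,\dots,\phi_s:\mathbb R^d\to\mathbb R^D$. An *expert* is a pair $(i,u)$, where $u$ is a value of $h_i$. Given weights $a_{i,u}\in\mathbb R^D$, the layer computes
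$$g_a(x)=\sum_{i=1}^s\langle a_{i,h_i(x)},\phi_i(x)\rangle .$$
The *size* of $a$ is the number of experts with nonzero weight. These are the entries that a hash table has to store. A lower bound on size also bounds the width and the number of non-empty buckets.

Let $T_{s,D}(\epsilon)$ be the least $t$ for which some distribution over $(s,D)$-layers has the following property. For every $k$-manifold $M$ of distortion $\Lambda$ and every target $f$, with probability at least $0.8$ there are weights of size at most $t$ such that
$$\sup_{x\in M}|f(x)-g_a(x)|\le\epsilon .$$
The distribution may depend on $k,d,\Lambda,\epsilon$. Only the weights may depend on $M$ and $f$.

### 2.2 Two Hash Families

Both families use a width $W>0$ and an $n\times d$ matrix $\Gamma$ of independent standard Gaussians.

**Euclidean LSH [7].** Put $h(x)=\lfloor(\Gamma x+b)/W\rfloor\in\mathbb Z^n$, with $b$ uniform in $[0,W]^n$.

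**Ball LSH [1].** Draw independent uniform shifts $b_1,b_2,\ldots\in[0,4)^n$. In round $j$, place unit balls at the points of $b_j+4\mathbb Z^n$. Let $h(x)$ be the first ball that contains $\Gamma x/(W\sqrt n)$.

A *bucket* is a level set of $h$. In both families, points $x,x'$ in one bucket satisfy $|\Gamma(x-x')|\le2W\sqrt n$.

## 3 Expressing Sparse Models as Oblivious Layers

**The LSH model.** A sum of $s$ tables with one constant per bucket is an $(s,1)$-layer with $\phi_i\equiv1$. If the buckets hold polynomials, take $\phi_i$ to be the vector of permitted monomials.

**The DSM model.** This model computes $A\cdot(\mathsf{mask}(x)\circ\phi(x))$, where $A\in\mathbb R^t$ and the mask is $s$-sparse. Let $h_i(x)$ be the index of the $i$th active unit and $\phi_i(x)$ its activation. Copying $A$ into each table gives an $(s,1)$-layer with weights of size at most $st$. This includes Top-$K$ routing over a random bottom layer and random hash masks, both used in the synthetic experiments of [2].

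**Learned routers.** These lie outside the model and provide the benchmark. Routing to the nearest point of an $\epsilon$-net of $M$ achieves size $O(\epsilon^{-k})$ with one active expert.

## 4 Each Active Expert Removes One Logarithm

We begin with the construction. Proofs are in the appendix.

**Theorem 4.1.** *There is $C=C(k,\Lambda)$ such that, for every $s\ge1$,*
$$T_{s,1}(\epsilon)\le C\epsilon^{-k}(\log^{(s-1)}m)^{k/2}.$$
*The experts are constants. With Euclidean LSH alone, the bound holds with exponent $k$ in place of $k/2$, and a forward pass takes $O(dm)$ arithmetic operations and at most $s$ lookups.*

Call a bucket *small* if its intersection with $M$ has diameter at most $\epsilon$. One constant serves a small bucket. Our tables are nested, and each input is served by the first table in which its bucket is small. The construction works because adding hash directions increases the number of buckets polynomially, while failures become exponentially rare.

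**Lemma 4.2.** *There are $C_0,n_0$, depending only on $k$ and $\Lambda$, and a width $W=W(k,\Lambda,\epsilon)$ with the following property. Every $M$ is a union of at most $C_0\epsilon^{-k}$ sets, called tiles, such that for every tile $Y$, every $n\ge n_0$, and both hash families:*

1. *$(\mathbb E|h(Y)|^2)^{1/2}$ is at most $C_0n^k$ for Euclidean LSH and at most $C_0n^{k/2}$ for ball LSH.*
2. *$Y$ meets a bucket that is not small with probability at most $e^{-n}$.*
3. *If $n\ge n_0m$, all buckets are small with probability at least $0.9$.*

The construction never combines two nonzero experts on one input. One might hope to improve it by interpolation, or by solving a linear system across overlapping tables. The next theorem limits such gains to a constant factor for fixed $s$ and $D$.

**Theorem 4.3.** *Let $\Lambda\ge100$. There is $C=C(k)$ such that, for all $s,D\ge1$,*
$$T_{s,D}(\epsilon)\ge2^{-C(sD)^2}\epsilon^{-k}(\log^{(s-1)}m)^{k/2}.$$

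The hard manifold contains many small, randomly oriented patches. Any set of tables either confuses different patches fairly often or cuts individual patches into many pieces. Thresholds growing as a tower let us find a set $I$ of tables of the first kind whose proper supersets are all of the second kind.

Where $I$ confuses enough patches, its experts have too few parameters to fit them, so the other tables must make up the difference. Those tables change so quickly along a patch that a small random sample of their experts fully covers some point of each patch. The sample contains too few stored weights to fit these points.

**Corollary 4.4.** *Fix $k$, $D$ and $\Lambda\ge100$. Size $O(\epsilon^{-k})$ is achievable with $s=\log^*m+1$. As $m\to\infty$, it requires $s\ge(1-o(1))\log^*m$.*

Indeed, at this size Theorem 4.3 forces $\log^{(s-1)}m\le2^{O(s^2)}$, and so $\log^*m\le s+\log^*s+O(1)$.

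For $d\ge\log(1/\epsilon)$, the optimal sizes have the following orders.

| Domain | Active experts | Stored experts |
|---|---|---|
| Subspace [2] | $1$ | $\epsilon^{-k}$ |
| Manifold | $1$ | $\epsilon^{-k}(\log\frac1\epsilon)^{k/2}$ |
| Manifold | $2$ | $\epsilon^{-k}(\log\log\frac1\epsilon)^{k/2}$ |
| Manifold | $\log^*\frac1\epsilon$ | $\epsilon^{-k}$ |

**Limitations.** We count stored experts, and we do not count the bits in their keys or the samples needed to train them. The lower bound is specific to uniform error: by estimate (2) below, one table of expected size $O(\epsilon^{-k})$ gives expected squared error $O(\epsilon^2)$ at each point. It also uses the freedom of a manifold of bounded distortion to bend at scale $\epsilon$. For a fixed smooth manifold, a number of random directions independent of $\epsilon$ approximately preserves all distances [4].

## 5 Conclusion

Oblivious routing adapts to a manifold of bounded distortion with constant-factor overhead once about $\log^*m$ experts are active. With any fixed number of active experts, the overhead is a power of an iterated logarithm, and we have determined it up to constants.

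Two questions remain. One is the optimal dependence on $k$ and $D$ when they grow with $d$. The other is the trade-off when every bucket meeting the manifold is charged, including those of weight zero. Our lower bound still applies under that count, but our construction for $s\ge2$ relies on omitting such buckets.

## A Proofs of the Upper and Lower Bounds

We use the following standard facts [8, 13, 20]. Here $\gamma$ is a standard Gaussian vector.

- **(G1)** If $F$ is $L$-Lipschitz, then $F=F(\gamma)$ satisfies $\operatorname{Var}F\le L^2$, $\ \mathbb Ee^F\le e^{\mathbb EF+L^2/2}$, and $\Pr[F>\mathbb EF+uL]\le e^{-u^2/2}$ for $u\ge0$.
- **(G2)** If $n\ge16b$, an $n\times b$ standard Gaussian matrix has all singular values in $[\sqrt n/2,2\sqrt n]$, except with probability $2e^{-n/32}$.
- **(G3)** In $\mathbb R^n$, we have $\sqrt n/2\le\mathbb E|\gamma|\le\sqrt n$ and $\Pr[|\gamma|\le\theta\sqrt n]\le(2\theta)^n$.
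- **(G4)** The Gaussian width $w(Y)=\mathbb E\sup_{y\in Y}\langle\gamma,y\rangle$ is translation invariant, and $\operatorname{diam}Y\le3w(Y)$. A $\Lambda$-Lipschitz map increases it by a factor of at most $\Lambda$ (Sudakov–Fernique).

### A.1 Proof of the Upper Bound

**Proof of Theorem 4.1.** We may assume $s\le\log^*m+1$, since further tables do not change the claimed bound. Put $m_j=\log^{(s-j)}m$, so that $m_j\le e^{m_{j-1}}$. Let $n_j=\lceil C_1m_j\rceil$, where $C_1\ge n_0$ is a constant large enough that
$$C_0n_j^ke^{-n_j/2}\le\tfrac12e^{-km_j}.$$
Draw independent hashes $\tilde h_j$ with $n_j$ directions. Use ball LSH for $j=1$ and Euclidean LSH for $j\ge2$. Table $j$ uses the key $h_j=(\tilde h_1,\dots,\tilde h_j)$, so each of its buckets lies in a *parent* bucket of table $j-1$.

Store a bucket of table $j$ if it meets $M$, is small, and either $j=1$ or its parent is not small. Its weight is the value of $f$ at one of its points in $M$. By Lemma 4.2(3), all buckets of table $s$ are small with probability at least $0.9$. In that case every $x\in M$ lies in exactly one stored bucket, and the error is at most $\epsilon$.

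Let $N\le C_0\epsilon^{-k}$ be the number of tiles. Table 1 stores at most $NC_0n_1^{k/2}$ buckets in expectation.

Now let $j\ge2$. If a tile $Y$ meets a stored bucket of table $j$, then it meets a non-small bucket of every $\tilde h_i$ with $i<j$. Also $|h_j(Y)|\le\prod_{i\le j}|\tilde h_i(Y)|$. By independence, Cauchy–Schwarz and Lemma 4.2, the expected number of buckets stored in table $j$ is at most
$$NC_0n_j^k\prod_{i<j}C_0n_i^ke^{-n_i/2}\le NC_0(2C_1)^km_j^ke^{-km_{j-1}}2^{1-j}\le NC_0(2C_1)^k2^{1-j}.$$
Summing over $j$ and applying Markov's inequality gives the size bound with probability at least $0.9$. Both conclusions therefore hold with probability at least $0.8$.

Using Euclidean LSH in table 1 replaces $n_1^{k/2}$ by $n_1^k$. All keys are then computed from $\sum_jn_j=O(m)$ inner products. ∎

**Proof of Lemma 4.2.** Let $W=\epsilon/C_2$ for a large constant $C_2$. Cut $[0,1]^k$ into cubes of side $1/\lceil\Lambda k/W\rceil$. The tiles are their images, and the *anchor* of a tile is the image of the center.

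By (G4), each tile has Gaussian width at most $W$. For any integer $b\ge1$, it splits into $b^k$ pieces of Gaussian width at most $W/b$. For $\rho\ge1$, at most $C\rho^k$ anchors lie within distance $\rho W$ of a given anchor, where $C=C(k,\Lambda)$ does not depend on $C_2$.

Put $\Pi=\Gamma/(W\sqrt n)$, and suppose $w(Z)\le\nu W$. Then $\mathbb Ew(\Pi Z)=\mathbb E|\gamma|\,w(Z)/(W\sqrt n)\le\nu$. Moreover,
$$|w(\Gamma Z)-w(\Gamma'Z)|\le\|\Gamma-\Gamma'\|_F\operatorname{diam}Z.$$
So (G1) gives
$$\Pr[w(\Pi Z)>(1+3u)\nu]\le e^{-nu^2/2}.\tag{1}$$

*Part 2.* Take two tiles whose anchors are at distance $\rho W$, with $\rho\ge1$. By (1), both projected tiles have diameter at most $12\sqrt\rho$, except with probability $2e^{-n\rho/2}$. If they also share a bucket, their projected anchors are within distance $26\sqrt\rho$. The difference of these projected anchors is distributed as $\rho\gamma/\sqrt n$. By (G3),
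$$\Pr[\text{the two tiles share a bucket}]\le2e^{-n\rho/2}+(52/\sqrt\rho)^n\le(54/\sqrt\rho)^n.\tag{2}$$
If $Y$ meets a non-small bucket, it shares that bucket with a tile for which $\rho\ge C_2/2-6$. Sum (2) over dyadic ranges of $\rho$, each containing at most $C(2\rho)^k$ tiles. For $n\ge4k$ and large $C_2$, the sum is at most $e^{-n}$.

*Part 3.* If $m=\log(1/\epsilon)$, apply Part 2 and a union bound over the tiles. If $m=d$, then (G2) shows that, with probability at least $0.9$, every bucket has diameter at most $4W\le\epsilon$.

*Part 1, Euclidean LSH.* Split $Y$ into $n^k$ pieces $Z$ with $w(Z)\le W/n$. One row of $\Gamma$ maps $Z$ into an interval of length $\ell W$. Here $\mathbb E\ell\le2/n$, and (G1) gives $\mathbb E\ell^2\le13/n^2$.

Given the row, the number $X$ of grid boundaries in this interval has mean $\ell$ and is at most $\ell+1$. Hence $\mathbb E(1+X)^2\le\mathbb E(1+3\ell+\ell^2)\le1+19/n$. The $n$ coordinates are independent, so $\mathbb E|h(Z)|^2\le e^{19}$. The triangle inequality in $L^2$ gives the claim.

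*Part 1, ball LSH.* Let $\mathbb B$ be the unit ball of $\mathbb R^n$. For a set $P$ of diameter $\Delta\le1$, define
$$V_+=\frac{\operatorname{vol}(P+\mathbb B)}{\operatorname{vol}\mathbb B},\qquad V_-=\frac{\operatorname{vol}\bigcap_{z\in P}(z+\mathbb B)}{\operatorname{vol}\mathbb B}.$$
At most one ball per round meets $P$. Given that one does, it contains $P$ with probability $V_-/V_+$. The number of buckets meeting $P$ is therefore dominated by a geometric variable, and its second moment is at most $2(V_+/V_-)^2$.

Suppose first that $w(P)\le31/\sqrt n$, so that $\Delta\le93/\sqrt n$. Translate so that $0\in P$, and put $\sigma(v)=\sup_{z\in P}\langle v,z\rangle\ge0$. Let $v$ be a uniform unit vector. If $\rho v\in P+\mathbb B$, then $\rho\le1+\sigma(v)$. Polar coordinates, Jensen's inequality, (G3) and (G1) give
$$V_+\le\mathbb Ee^{n\sigma(v)}\le\mathbb Ee^{2\sqrt n\,\sigma(\gamma)}\le e^{2\sqrt n\,w(P)+2n\Delta^2}=O(1).$$
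If $0\le\rho\le1-\Delta^2-\sigma(-v)$, then $|\rho v-z|^2\le(\rho+\sigma(-v))^2+\Delta^2\le1$ for all $z\in P$. Since $\mathbb E\sigma(v)\le62/n$, Jensen's inequality gives
$$V_-\ge(1-\Delta^2-62/n)^n=\Omega(1)$$
once $n_0$ is large. The second moment is $O(1)$ in this case.

An arbitrary set $P$ of diameter $\Delta$ is covered by $(1+4\Delta)^n$ balls of radius $1/2$. Each has $V_+/V_-=3^n$, so the second moment for $P$ is at most $2(3+12\Delta)^{2n}$.

Now split $Y$ into $\lceil\sqrt n\rceil^k$ pieces $Z$ with $w(Z)\le W/\sqrt n$, and take $P=\Pi Z$. Apply the first estimate when $\sqrt n\,w(P)\le31$. Apply the second when $1+3u<\sqrt n\,w(P)\le4+3u$ for an integer $u\ge10$. By (1),
$$\mathbb E|h(Z)|^2\le O(1)+\sum_{u\ge10}2\big(3+36(4+3u)\big)^{2n}e^{-nu^2/2}=O(1).$$
The triangle inequality in $L^2$ again completes the proof. ∎

### A.2 Proof of the Lower Bound

Set
$$r=sD,\qquad\eta=\frac1{2r+2},\qquad L=(1000\cdot2^s)^{1/\eta},\qquad\tau=2^{r+2}L\epsilon .$$
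Let $B=2^{C_3r^2}$, where $C_3$ is a sufficiently large constant depending only on $k$. We first record that few weights cannot fit many random values.

**Lemma A.1.** *Fix an $(s,D)$-layer and points $x_1,\dots,x_n$, where $n\ge1$. Let $y_1,\dots,y_n$ be independent and uniform in $[-L\epsilon,L\epsilon]$. With probability at least $0.99$, any weights satisfying $|g_a(x_j)-y_j|\le\epsilon$ for all $j$ are nonzero on more than $(1-\eta)n/D$ of the experts active at these points.*

**Proof.** At most $sn$ experts are active, so there are at most $2^{sn}$ possible supports. For a support of size at most $(1-\eta)n/D$, the vectors $(g_a(x_j))_j$ lie in a subspace of dimension at most $(1-\eta)n$.

In the sup norm, the ball of radius $2L\epsilon$ in this subspace has an $\epsilon$-net of size at most $(5L)^{(1-\eta)n}$. A fit places $y$ within $2\epsilon$ of a net point. For each net point this has probability at most $(2/L)^n$. The total probability is at most $(10\cdot2^sL^{-\eta})^n=100^{-n}$. ∎

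**Easy cases.** If $\tau>1/4$, the bound in Theorem 4.3 is at most 1 for large $C$, and the target $f\equiv1$ proves it. So assume $\tau\le1/4$.

Place $N=\lfloor1/(4\tau)\rfloor^k$ cubes of side $4\tau$ in a grid inside $[0,1]^k$. Then $N\ge\epsilon^{-k}/B$. Define
$$R=B^{-4}\big(B^{-1}\log^{(s-1)}m\big)^{k/2}.$$
It suffices to prove $T_{s,D}(\epsilon)\ge RN/(2D)$.

Any values in $[-L\epsilon,L\epsilon]$ at the cube centers extend to a 1-Lipschitz function on the flat manifold $[0,1]^k$. Lemma A.1, averaged over the random layer, gives $T_{s,D}(\epsilon)\ge N/(2D)$. This settles the case $R<1$. From now on $R\ge1$, and we show that size $RN$ is insufficient.

**Thresholds.** Define
$$\Theta_0=0,\qquad\Theta_{i+1}=\big(B^4Re^{3r\Theta_i}\big)^{2/k}.$$
We have $\Theta_1\ge1$. Since $B^4e^x\ge x^k$ for $x\ge0$, we also have $\Theta_{i+1}\ge\Theta_i^2$. Consequently,
$$\Theta_{i+j}^{k/2}\ge\big(B^4Re^{3r\Theta_i}\big)^j\qquad(j\ge1).\tag{3}$$
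Next, $B\Theta_1=\log^{(s-1)}m>1$. For $i\ge1$, we have $B\Theta_{i+1}\le B\Theta_ie^{6r\Theta_i}\le e^{B\Theta_i}$. Hence $B\Theta_s\le m$.

Put $d'=d-2k$ and $b=(r+1)(k+2)$. Since $d\ge m$ and $N\ge e^m/B$, it follows that
$$d'\ge16b,\qquad2e^{-d'/32}\le\tfrac14e^{-r\Theta_s},\qquad Ne^{-r\Theta_s}\ge160(s+1).\tag{4}$$

**The hard manifold.** Let $\Xi\subset\mathbb R^k$ be the ball of radius $1/2$ about the origin, and let $\delta_l=2^{-l-1}$. Decompose $\mathbb R^b$ orthogonally into the lines spanned by unit vectors $e_0,\dots,e_r$ and $r+1$ copies of $\mathbb R^{k+1}$, with inclusions $\iota_0,\dots,\iota_r$. For $0\le l\le r$ and $\xi\in\Xi$, put
$$v_l(\xi)=\sqrt3\sum_{j\le l}\delta_je_j+\delta_l\,\iota_l\big(\xi,\sqrt{1-|\xi|^2}\big).$$
These are unit vectors, and
$$\delta_l|\xi-\xi'|\le|v_l(\xi)-v_l(\xi')|\le2\delta_l|\xi-\xi'|,\qquad|v_l(\xi)-v_{l'}(\xi')|=\sqrt2\,\delta_l\quad(l<l').\tag{5}$$

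For each cube center $c$, draw an independent $d'\times b$ standard Gaussian matrix $G_c$. The *gadget* at $c$ consists of the $r+1$ *patches*
$$x_{c,l}(\xi)=\big(c,\ \tau G_cv_l(\xi)/\sqrt{d'},\ 0\big)\in\mathbb R^k\times\mathbb R^{d'}\times\mathbb R^k,\qquad\xi\in\Xi.$$
Call the gadget *regular* if the singular values of $G_c/\sqrt{d'}$ lie in $[1/2,2]$.

We claim that one manifold of distortion 100 contains all regular gadgets. Fix a unit vector $\mathbf e\in\mathbb R^k$ and put $\omega_l(\xi)=\delta_l(\mathbf e+\xi/5)$. For each regular gadget, let $F$ map $c+\tau\omega_l(\xi)$ to the first two components of $x_{c,l}(\xi)$.

For $l<l'$, the distance between $\omega_l(\xi)$ and $\omega_{l'}(\xi')$ lies in $[0.35\delta_l,1.65\delta_l]$. So (5) shows that $F$ multiplies distances within a gadget by a factor in $[0.4,20]$. For two gadgets with centers at distance $\Delta\ge4\tau$, distances lie in $[0.7\Delta,1.3\Delta]$ before applying $F$, and in $[\Delta,2\Delta]$ afterwards. Thus $F$ is 20-Lipschitz and $F^{-1}$ is 2.5-Lipschitz.

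Kirszbraun's theorem [10] says that a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant. Let $\tilde F$ extend $F$, and let $\tilde H$ extend $F^{-1}$. Following [14], define
$$\psi(\xi)=\big(\tilde F(\xi),\ \xi-\tilde H(\tilde F(\xi))\big).$$
This map is 71-Lipschitz and has the 3.5-Lipschitz left inverse $(y,z)\mapsto z+\tilde H(y)$. The manifold $M=\psi([0,1]^k)$ contains every regular gadget, which proves the claim.

Give each patch an independent uniform value $y_{c,l}\in[-L\epsilon,L\epsilon]$. Distinct patches of regular gadgets are at distance at least $\tau\delta_r=2L\epsilon$. These values therefore extend to a target $f$ on $M$.

**Collisions within a gadget.** Fix a layer and a center $c$, and omit $c$ from the notation. For $I\subseteq[s]$, write $h_I=(h_i)_{i\in I}$. Let $z,z'$ be standard Gaussian vectors in $\mathbb R^{d'}$ with correlation $e^{-\theta}$. Define
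$$K_I(\theta)=\Pr\big[h_I(c,\tau z/\sqrt{d'},0)=h_I(c,\tau z'/\sqrt{d'},0)\big],\qquad\lambda_I=-\log K_I(1).$$
Given $G$, let $\mu_{I,l}(\xi)$ be the fraction of $\xi'\in\Xi$ for which $h_I(x_l(\xi'))=h_I(x_l(\xi))$.

The next lemma says that large $\lambda_I$ cuts patches finely, while small $\lambda_I$ confuses several patches at once.

**Lemma A.2.** *Let $\xi_0,\dots,\xi_r$ be uniform in $\Xi$, independent of each other and of $G$.*

1. *For every $l$, we have $\mathbb E\mu_{I,l}(\xi_l)\le B\lambda_I^{-k/2}$.*
2. *For $0\le n\le r$, the points $x_0(\xi_0),\dots,x_n(\xi_n)$ have the same value of $h_I$ with probability at least $e^{-n\lambda_I}$.*

**Proof.** Expanding the bucket indicators in Hermite polynomials gives $K_I(\theta)=\sum_{j\ge0}w_je^{-j\theta}$, with $w_j\ge0$ and $\sum_jw_j=1$. So $K_I$ is nonincreasing. As in [16], Jensen's inequality gives $K_I(\theta)\le e^{-\theta\lambda_I}$ for $0\le\theta\le1$.

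By (5), the correlation of $Gv_l(\xi)$ and $Gv_l(\xi')$ is positive and at most $\exp(-\delta_r^2|\xi-\xi'|^2/2)$. Therefore
$$\mathbb E\mu_{I,l}(\xi_l)\le\frac1{\operatorname{vol}\Xi}\int_{\mathbb R^k}e^{-\lambda_I\delta_r^2|u|^2/2}\,du=\frac{(2\pi)^{k/2}}{\delta_r^k\operatorname{vol}\Xi}\,\lambda_I^{-k/2}\le B\lambda_I^{-k/2}.$$

For Part 2, write $Gv_l(\xi_l)=\sqrt3\sum_{j\le l}\delta_jz_j+\delta_l\zeta_l$, where all the $z_j$ and $\zeta_l$ are independent standard Gaussian vectors. For a bucket $A$ of $h_I$, let
$$Q_l(A)=\Pr[x_l(\xi_l)\in A\mid z_0,\dots,z_l].$$
This is a martingale in $l$, because $4\delta_{l+1}^2=\delta_l^2$. The points are independent given all the $z_j$. Applying conditional Jensen from the last index backwards, the desired probability is
$$\sum_A\mathbb E[Q_0(A)\cdots Q_n(A)]\ge\sum_A\mathbb E[Q_0(A)^{n+1}]\ge\Big(\sum_A\mathbb E[Q_0(A)^2]\Big)^n.$$
The second inequality is Jensen's again, using $\sum_A\mathbb EQ_0(A)=1$. The last sum is the collision probability at correlation $3/4$. Since $3/4\ge e^{-1}$, it is at least $K_I(1)$. ∎

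**Proof of Theorem 4.3.** Fix a layer. Say that weights *fit* if they have size at most $RN$ and approximate the values $y_{c,l}$ to within $\epsilon$ almost everywhere on every patch of every regular gadget. We show that a fit exists with probability at most $0.04$ over the matrices and values.

*Step 1: choose a level.* For each gadget, choose an inclusion-maximal $I\subseteq[s]$ with $\lambda_I\le\Theta_{|I|}$. The empty set satisfies this condition, and the choice does not depend on $G$.

At least $N/(s+1)$ gadgets have the same value $i=|I|$. We consider only these gadgets, and only their patches $l=0,\dots,iD$. Put
$$p=e^{-r\Theta_i},\qquad q=\frac p{BR},\qquad\beta=\frac{p^2}{B^2R}.$$

*Step 2: find collisions that the other tables cut finely.* Call $\xi$ *light* for patch $l$ if $\mu_{I\cup J,l}(\xi)\le\beta^{|J|}$ for every nonempty $J\subseteq[s]\setminus I$. By maximality, $\lambda_{I\cup J}>\Theta_{i+|J|}$. Lemma A.2(1), Markov's inequality and (3) give
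$$\Pr\big[\mu_{I\cup J,l}(\xi_l)>\beta^{|J|}\big]\le B\,(B^4Rp^{-3}\beta)^{-|J|}=B(p/B^2)^{|J|}\le p/B.$$
So all the $\xi_l$ are light except with probability $(r+1)2^sp/B\le p/4$. By (G2) and (4), the gadget is regular except with probability $p/4$. By Lemma A.2(2), the $iD+1$ points collide under $h_I$ with probability at least $p$. All three events therefore hold with probability at least $p/2$.

For a bucket $A$ of $h_I$, let $X_{A,l}$ be the set of light $\xi$ with $x_l(\xi)\in A$. Write $|X_{A,l}|$ for its measure as a fraction of $\Xi$. Call the gadget *useful* if it is regular and
$$\sum_A\prod_{l=0}^{iD}|X_{A,l}|\ge p/4.$$
By the preceding estimate, this happens with probability at least $p/4$ over $G$.

Every useful gadget has a bucket $A$ such that
$$|X_{A,l}|\ge\frac p{4(r+1)}\qquad\text{for all }l\le iD.\tag{6}$$
For $i=0$, this holds because there is only one bucket and one patch. For $i\ge1$, bound each product by $\min_l|X_{A,l}|\cdot\max_l|X_{A,l}|$, and use $\sum_A\max_l|X_{A,l}|\le r+1$. Fix such an $A$ in each useful gadget.

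The gadgets are independent. By (4) and a Chernoff bound, at least $pN/(8(s+1))$ of them are useful with probability at least $0.99$.

*Step 3: sample experts.* Form a set $\mathcal S$ by including each expert independently with probability $q$. Say that $\mathcal S$ *covers* a point $x$ of a gadget if it contains $(j,h_j(x))$ for every $j\notin I$.

Condition on the matrices, and fix a patch $l$ of a useful gadget. Let $Z$ be $q^{-(s-i)}$ times the fraction of $X_{A,l}$ that is covered, so that $\mathbb EZ=1$. By lightness and (6), two independent uniform points of $X_{A,l}$ agree on a nonempty set $J\subseteq[s]\setminus I$ of tables with probability at most $(4(r+1)\beta/p)^{|J|}$.

A pair that agrees on exactly $J$ contributes $q^{-|J|}$ to $\mathbb EZ^2$. Hence
$$\mathbb EZ^2\le\sum_{J\subseteq[s]\setminus I}\Big(\frac{4(r+1)\beta}{pq}\Big)^{|J|}\le\Big(1+\frac{4(r+1)}B\Big)^s\le1+\frac1{200(r+1)}.$$
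By Chebyshev's inequality and a union bound, $Z>0$ for all the patches $l\le iD$ with probability at least $1-1/200$. Call the gadget *served* in that case. By Markov's inequality, at least half of the useful gadgets are served with probability at least $0.99$.

Thus, except with probability $0.02$, the number $n$ of served gadgets satisfies
$$n\ge\frac{pN}{16(s+1)}.$$
In each served gadget, choose a uniform covered point from each set $X_{A,l}$. This gives $n(iD+1)$ points in distinct patches, chosen independently of the values $y_{c,l}$.

*Step 4: count the weights at these points.* If a fit exists, select one, independently of $\mathcal S$ and of the random choices in Step 3. Almost surely it has error at most $\epsilon$ at the chosen points. By Markov's inequality, except with probability $0.01$, the number of its nonzero experts in $\mathcal S$ is at most
$$100\,qRN=\frac{100\,pN}B\le\frac n{2D}.$$
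The chosen points of one gadget share their $i$ experts from the tables in $I$. All their other active experts lie in $\mathcal S$. So the number of nonzero experts active at the chosen points is at most
$$ni+\frac n{2D}=\frac{n(iD+1)-n/2}D\le\frac{(1-\eta)\,n(iD+1)}D.$$
By Lemma A.1, weights with these properties exist with probability at most $0.01$.

Adding the four exceptional probabilities shows that, for every fixed layer, a fit exists with probability at most $0.04$. Now take any distribution over layers. By averaging, some choice of matrices and values admits a fit with probability at most $0.04$ over the layer. The corresponding manifold $M$ and target $f$ show that $T_{s,D}(\epsilon)>RN$. ∎
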